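# The Exact Frontier of Finite Elasticity for Arguments Consuming Combinatory Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau (2007) states that rigid General Combinatory Grammars with strictly arguments consuming rules have finite elasticity. We show that strictness is neither necessary nor sufficient, and we replace it with an exact condition. The condition applies to every finite set of *shallow* rules, a class which includes all arguments consuming rules, strict or not. It characterizes finite elasticity of the rigid structure languages over all finite vocabularies. It is decidable, both when the start type varies with the grammar and when it is a fixed constant. For arguments consuming rule sets which contain the application rules, it can be checked one rule at a time.

**Keywords:** Gold's Model, Categorial Grammars, Finite Elasticity, General Combinatory Grammars, Decidability

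## 1.1 Introduction

A person acquiring a language hears many of its sentences, but is seldom told which strings are not sentences. Identification in the limit (Gold (1967)) is the classical model of this situation. Kanazawa (1998) proved that k-valued AB grammars are learnable from strings in this model. His proof first establishes finite elasticity for the structure languages of rigid grammars, then transfers it to k-valued grammars and to strings.

The transfer works for many rule systems, so the main question is which systems allow the first step. Kanazawa left this open for General Combinatory Grammars (GCG). Sufficient conditions were given by Costa Florêncio (2003), through an intermediate formalism, and by Moreau (2005).

The closest work to ours is Moreau (2007), whose condition bears directly on the rules. Its Theorem 1 asserts finite elasticity for all *strictly arguments consuming* rules, and its Proposition 6 shows that some non-strict rules lose the property. Optional and iterated arguments are also a known obstacle in categorial dependency grammars. They are excluded from the positive results of Béchet et al. (2004), and Béchet and Foret (2024) review negative results for iteration.

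In this paper we locate the frontier exactly, for finite sets of *shallow* rules. These include all arguments consuming rules, as well as coordination and rules with constant arguments. Below, "finite elasticity" refers to the rigid structure languages over every finite vocabulary.

- We give a necessary and sufficient condition for finite elasticity (Theorem 1).
- We prove that it is decidable, for a varying start type or a fixed constant one (Theorem 2).
- For arguments consuming rule sets which contain the applications, we reduce it to a direct test on each rule (Theorem 3).

These results cannot contain Theorem 1 of Moreau (2007) as it is stated, because that statement is false. The optional argument rules of its own Example 1 have infinite elasticity over two words (Proposition 3). Its corollary on learning from strings also fails (Proposition 4). Our condition covers every finite rule set for which the conclusion of that theorem is true, and many rule sets outside its hypotheses.

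Subsection 1.3.2 contains the positive results and subsection 1.3.3 the negative ones. They are combined in subsection 1.3.4.

## 1.2 Combinatory Grammars in Gold's Model

### 1.2.1 Learnability and Finite Elasticity

A class of languages is *learnable* if some learner, on every enumeration of any language of the class, converges to a grammar for that language. A class has *infinite elasticity* if there are objects T₀, T₁, … and languages L₁, L₂, … of the class such that, for all k ≥ 1,

$$\{T_0,\dots,T_{k-1}\}\subseteq L_k \quad\text{and}\quad T_k\notin L_k .$$

We call such a pair of sequences a *witness*. A class with no witness has *finite elasticity*. We use three standard facts, all presented in Kanazawa (1998).

- **(F1)** An indexed family of recursive languages with finite elasticity is learnable (Wright (1989), Motoki et al. (1991)).
- **(F2)** If 𝓛 has finite elasticity and a relation Q relates each object to finitely many objects, then {Q⁻¹[L] | L ∈ 𝓛} has finite elasticity (Kanazawa).
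- **(F3)** A class is not learnable if it contains a chain L₁ ⊆ L₂ ⊆ … together with its union, and every Lₘ differs from the union.

### 1.2.2 General Combinatory Grammars

Fix a finite set of operators. Those of arity 0 are *constants*. There are κ ≥ 1 of them, and c denotes one of them. *Types* are terms built from the operators and from variables called *primitive types*.

As in Moreau (2007), each operator of positive arity is oriented. We write a compound term as t = f(t₀; t₁, …, tᵣ), with *principal part* pr(t) = t₀ and *arguments* t₁, …, tᵣ. Thus X/Y and Y\X both have principal part X and argument Y. The *spine* of t is the sequence t, pr(t), pr²(t), …. Its last element is the *head* of t, and the number of its compound elements is the *length* of t.

A *rule* is an expression A₁, …, Aₙ → A₀ over terms with variables, and it is applied under substitution. Given a set ℛ of rules, an *ℛ-grammar* G assigns finitely many types to each word of a finite vocabulary Σ, and has a variable-free *start type*. It is *k-valued* if each word has at most k types, and *rigid* if k = 1.

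A *structure* is a finite ordered tree with words at its leaves and rule names at its other vertices. It belongs to SL(G) if its vertices can be given types in accordance with the lexicon and the rules, with the start type at the root. The string language L(G) is the set of yields of SL(G).

In Definition 1 of Moreau (2007) the start type is a component of the grammar, whereas it is often taken to be a fixed constant. We treat both conventions:

- 𝓛(ℛ, Σ) is the class of all SL(G), for G a rigid ℛ-grammar over Σ;
- 𝓛ₛ(ℛ, Σ) is the subclass obtained from the grammars with start type s.

## 1.3 Locating the Frontier

### 1.3.1 Definitions

**Definition 1 (Shallow rule).** A rule A₁, …, Aₙ → A₀ is *shallow* if it has a distinguished premise Aₕ, the *consumer*, such that:

1. every argument along the spine of Aₕ is a variable or a constant;
2. A₀ = prʲ(Aₕ) for some j ≥ 0;
3. every other premise, called a *side premise*, is a constant or a subterm of Aₕ.

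The rule *removes* the first j operators of the spine, and their arguments are *popped*.

Moreau's *arguments consuming* rules are the shallow rules with three further properties. All arguments along the spine of Aₕ are variables, every side premise is one of them, and an argument which is not a side premise occurs only once in Aₕ. Such a rule is *strict* if j ≥ 1. An *application* for f is the rule f(X; Y₁, …, Yᵣ), Y₁, …, Yᵣ → X, with distinct variables and the premises in any order.

From now on **ℛ is a finite set of shallow rules, and d ≥ 1 bounds the lengths of their consumers.**

An infinite sequence of grammars may tend to a lexicon with infinite types. The next definition accommodates these.

**Definition 2 (Type graph).** A *type graph* is a set V of nodes. Each node either is a *parameter*, with no successors, or carries an operator and a tuple of successors of the corresponding arity. Each constant is carried by exactly one node. There are no directed cycles, but infinite paths are allowed.

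Ordinary types form a type graph whose parameters are the primitive types. Principal parts, arguments and spines are defined in any type graph.

A *step* is a map μ from the subterms of a rule to V such that μ(f(B₀; B₁, …, Bᵣ)) carries f and has successors μ(B₀), …, μ(Bᵣ), and such that constants are mapped to themselves. A step is determined by its rule and its consumer μ(Aₕ).

A *derivation of v* is a finite tree labelled by nodes, with v at the root, in which each internal vertex and its children are the conclusion and premises of a specified step. It is a *Λ-derivation* if its leaves are labelled in Λ. We write Occ_Λ(v) for the set of nodes occurring in Λ-derivations of v.

A *morphism* of type graphs preserves the operators and successors of all nodes other than parameters. Morphisms send derivations to derivations.

Starting at a vertex x of a structure or derivation and following consumers, we reach a leaf, the *head leaf* of x. The *depth* of x is the total number of operators removed along this path. It depends only on the rule names. If the head leaf has label v, then

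$$\text{the label of } x \text{ is } \mathrm{pr}^{\mathrm{depth}(x)}(v). \tag{1}$$

Our criterion concerns type graphs with a single infinite spine.

**Definition 3 (Ray).** A *ray* is a type graph consisting of the constants, some parameters, and *positions* p₀, p₁, … with pᵢ₊₁ = pr(pᵢ), subject to the following condition. For each position or parameter u, the set

$$I(u)=\{\,i \mid u=p_i \text{ or } u \text{ is an argument of } p_i\,\}$$

is nonempty, and its consecutive elements differ by at most d.

The *sources* are p₀, …, p_d. A *ray derivation* is a derivation whose leaves are sources, constants or parameters. A parameter y is *optional* if some position has one ray derivation containing y and another not containing y.

**Definition 4 (Tight rule set).** ℛ is *tight* if every ray satisfies both of the following:

- **(T1)** for each position p, only finitely many nodes occur in the ray derivations of p;
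- **(T2)** only finitely many parameters are optional.

Two observations on rays will be used. First, if pⱼ is an argument of pᵢ, then j > i, by acyclicity. Second, call a step *proper* if its consumer is a position. In any other step, every premise is a constant or equals the conclusion. Hence each parameter in a ray derivation of a position is a side premise of a proper step of that derivation. Since a position is the consumer of finitely many steps, it suffices in (T1) to count positions.

**Example 1.** The single rule X/^?Y → X forms a tight set, since a ray derivation of pₙ contains only positions of index at most n. The set {X/c → X ; X/c, X → X/c} satisfies (T2), since no parameter occurs in a ray derivation of a position. It violates (T1) on the ray pᵢ = pᵢ₊₁/c, where every position occurs in some ray derivation of p₀.

### 1.3.2 Where Finite Elasticity Holds

**Lemma 1.** *The class 𝓛(ℛ, Σ) has infinite elasticity if and only if there are a type graph V, a set Λ ⊆ V with |Λ| ≤ |Σ|, and a node ρ such that Occ_Λ(ρ) is infinite. In that case:*

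1. *the structures of every witness have vertices of unbounded depth;*
2. *there is a witness (Tᵢ), (SL(Gₖ)) in which Tₖ cannot be typed in Gₖ with any root type.*

*Proof.* Let (Tᵢ), (SL(Gₖ)) be a witness, and let sₖ be the start type of Gₖ. Fix a nonprincipal ultrafilter on the indices k, and let V be the ultrapower of the set of types. Its nodes are sequences of types, identified when they agree for almost all k. A node carries f if almost all its components have outermost operator f, and its successors are then taken componentwise. The remaining nodes are parameters. A cycle in V would give a cycle in almost every component, so V is a type graph.

A word w occurring in some Tᵢ has a type in every Gₖ with k > i. These types define a node λ(w). Let Λ be the set of these nodes, and let ρ be the node defined by (sₖ). For each i, the typings of Tᵢ in the Gₖ with k > i define a Λ-derivation Dᵢ of ρ with shape Tᵢ.

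Suppose that only finitely many nodes occur in the Dᵢ. Then only finitely many steps occur. Choose a representative sequence for each of these nodes. For almost all k, the following finitely many statements hold together:

- the k-th components of each step form an instance of its rule;
- the k-th component of each λ(w) is the type of w in Gₖ;
- the k-th component of ρ is sₖ.

For such a k, every Tᵢ belongs to SL(Gₖ), contradicting Tₖ ∉ SL(Gₖ). So infinitely many nodes occur in the Dᵢ. By (1), this also proves item 1.

Conversely, suppose that Occ_Λ(ρ) is infinite. Name the elements of Λ by distinct words, and let 𝒯 be the set of structures underlying the Λ-derivations of ρ. By (1), depths in 𝒯 are unbounded.

Every finite subset of 𝒯 is accepted by some rigid grammar. To see this, let W be the finite set of all values of the steps in the corresponding derivations. Put τ(v) = f(τ(v₀); …, τ(vᵣ)) if v ∈ W carries f and has successors v₀, …, vᵣ. Let τ fix the constants, and put τ(v) = c in all other cases. Since W is finite and V is acyclic, each τ(v) is a finite variable-free term. The map τ sends each of the steps considered to an instance of its rule. So we may assign τ(v) to the word naming v, and take τ(ρ) as start type.

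Now choose T₀ ∈ 𝒯. Given T₀, …, Tₖ₋₁, choose Gₖ accepting them. Then choose Tₖ ∈ 𝒯 with a vertex whose depth exceeds the length of every lexical type of Gₖ. By (1), Tₖ cannot be typed in Gₖ. ∎

A shallow rule inspects only a bounded part of a spine. We may therefore forget all equalities between nodes which do not follow from such local inspections.

Let V be a type graph. Let N be a set of compound nodes such that, for each v ∈ N, pr(v) belongs to N or is a constant. An *item* is a pair (v, a), where v ∈ N and a is 0 or the number of an argument place of v. Its *value* is v if a = 0, and the a-th argument of v otherwise. Two items (v, a) and (prʲ(v), a′), with 0 ≤ j ≤ d, are *linked* if they have the same value and this value is not a constant.

The *localization* V_N has as nodes the constants and the classes of items of non-constant value, under the equivalence generated by links. Write [v, a] for the class of an item, or for its value if that is a constant. Put v̂ = [v, 0] for v ∈ N, and v̂ = v for a constant v. If v = f(v₀; v₁, …, vᵣ) belongs to N, set

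$$\hat v=f(\hat v_0;[v,1],\dots,[v,r]).$$

All other classes are parameters. Each class has a single value, so this is well defined. The value map V_N → V is a morphism, and hence V_N is acyclic.

**Lemma 2.** *Every step of V whose consumer v belongs to N or is a constant is the image of a step of V_N with consumer v̂. If N is an infinite spine, then V_N is a ray.*

*Proof.* Let μ be the step. Consider an occurrence of a subterm B in the consumer of its rule. Either μ(B) is a constant, or, by shallowness, the occurrence corresponds to an item (prʲ(v), a) with j ≤ d and value μ(B). Two occurrences of the same subterm correspond to linked items. Sending B to that constant, or to the class of that item, gives the required step.

If N is an infinite spine, each class is connected by links which span at most d positions. This gives the condition in Definition 3. ∎

**Proposition 1.** *If ℛ is tight, then 𝓛(ℛ, Σ) has finite elasticity for every finite Σ.*

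*Proof.* Let Λ be a finite subset of a type graph V. Call a node *derivable* if it has a Λ-derivation. By Lemma 1, it suffices to prove that Occ_Λ(ρ) is finite for each derivable ρ.

*Decomposition.* By (1), all derivable nodes lie in the union U of the spines of the elements of Λ. Two spines which meet coincide from that point on. Group the infinite spines accordingly, and choose for each group a common tail B = (b₀, b₁, …) disjoint from Λ. This gives finitely many disjoint tails, and a ray V_B for each.

Call the nodes bᵢ with i > d *high*, and all other nodes of U *low*. There are finitely many low nodes. A high node is never a leaf of a Λ-derivation. If a step has its consumer in U and a high conclusion bᵢ ∈ B, then the consumer lies at most d places before bᵢ on a spine with tail B. So the consumer belongs to B.

*Traces.* Let D be a Λ-derivation of a high node v ∈ B. Starting from v̂, lift the steps of D to V_B by Lemma 2, stopping on each branch at the first source, constant or parameter. The result is a ray derivation of v̂, which we call the *trace* of D. Its leaves correspond to proper subderivations of D.

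For each derivable v, define two sets M(v) and E(v).

- If v is low, then M(v) = {v}, and E(v) is the set of labels of children of the root in Λ-derivations of v.
- If v is high, then M(v) is the set of values of nodes in traces of Λ-derivations of v, and E(v) is the set of values of their leaves.

These sets are finite. In the first case, the consumer of a step with conclusion v lies at or before v on one of finitely many spines. In the second case, finiteness follows from (T1). All elements of E(v) are derivable.

Draw an arrow from v to each element of E(v). By induction on derivations, Occ_Λ(ρ) is contained in the union of the sets M(v) with v reachable from ρ by arrows. It remains to show that only finitely many nodes are reachable.

*Descent.* Let Z consist of ρ, the low nodes, the elements of E(v) for derivable low v, and the values of the optional parameters of the rays V_B. By (T2), Z is finite. For derivable v, let ht(v) be the least height of a Λ-derivation of v.

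Consider an arrow from v to some u ∉ Z. Then v is high, and u is the value of a leaf y of a trace. Values of sources and derivable constants are low, so y is a parameter. It is not optional, because u ∉ Z. Since y occurs in one ray derivation of v̂, it therefore occurs in all of them. In particular, it occurs in the trace of a derivation of v of least height. Hence ht(u) < ht(v).

On any path of arrows from ρ, the function ht thus decreases strictly after the last visit to Z. So every reachable node is within a bounded number of arrows of Z. Since Z and all the E(v) are finite, there are finitely many reachable nodes. ∎

We now give a condition for tightness which can be read off the rules.

**Definition 5 (Balanced and anchored rules).** A shallow rule is *balanced* if every popped variable is a side premise, and every side premise is a popped argument, a constant, or equal to the conclusion. It is *anchored* if the head of its consumer is a constant, or is a variable which is both a side premise and an argument along the spine of the consumer.

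**Proposition 2.** *If every rule of ℛ is balanced or anchored, then ℛ is tight.*

*Proof.* Fix a ray. Its spine is infinite, so a rule whose consumer has a constant head has no proper step.

*Case 1: some p_b with b ≥ d has a position as an argument.* We claim that no pₙ with n > b has a ray derivation. Otherwise take a smallest derivation of such a position. It is not a leaf, and no premise of its last step is a position beyond p_b. In particular, the consumer is some pᵢ with i ≤ b, so the step removes the operator of p_b.

If the rule is balanced, the argument of p_b which is a position is a side premise, and it lies beyond p_b. If the rule is anchored, its head is a side premise, and is mapped to a position of index at least n. Both are contradictions. Thus only finitely many nodes occur in ray derivations of positions, which gives (T1) and (T2).

*Case 2: there is no such p_b.* Choose m ≥ d bounding the indices of the finitely many positions which are arguments.

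In an anchored proper step, the head is mapped to such a position. So all positions in the step have index at most m, and all its parameters are arguments of p₀, …, pₘ. In a balanced proper step with conclusion pₙ, every premise which is a position has index at most max(n, m). By induction, this last bound holds throughout any ray derivation of pₙ. This proves (T1).

Let y be a parameter which is not an argument of any of p₀, …, pₘ. We claim that y occurs in a given ray derivation of pₙ if and only if y is an argument of some pₗ with l < n.

If y occurs, it is a side premise of a proper step. This step cannot be anchored, so it is balanced and pops y. Thus y is an argument of some pₗ with m < l < max(n, m), whence l < n.

Conversely, suppose y is an argument of pₗ with l < n. Then l > m ≥ d. The head leaf of the root is a source, so some step between this leaf and the root removes the operator of pₗ. Its conclusion has index greater than m, so it is balanced, and y is one of its side premises.

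The claim shows that y is not optional, which proves (T2). ∎

**Corollary 1.** *Let ℛ be tight, Σ finite and k ≥ 1. The structure languages of k-valued ℛ-grammars over Σ have finite elasticity and are learnable. If every rule has at least two premises, the same holds for their string languages.*

*Proof.* We use Kanazawa's transfer. A k-valued grammar over Σ is obtained from a rigid grammar over Σ × {1, …, k} by erasing indices. Each structure has finitely many indexings. If there are no unary rules, each string is also the yield of finitely many structures. Proposition 1 and (F2) give finite elasticity. Membership is decidable by examining these finitely many possibilities, so (F1) applies. ∎

**Example 2.** Add the following rules to the two AB applications, where conj is a constant and c ranges over any set of constants.

| Construction | Rules |
|---|---|
| Coordination | X, conj, X → X |
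| Iterated argument | X/⁺c, c → X/⁺c and X/⁺c, c → X |
| Optional argument | X/^?c, c → X and (X/^?c)/Y, Y → X |

All these rules are balanced and have at least two premises. So the k-valued grammars of this system are learnable from strings, with no bound on the length or order of their types. None of the added rules is arguments consuming.

### 1.3.3 Where Finite Elasticity Is Lost

We begin with the strictly arguments consuming rules of Example 1 in Moreau (2007):

$$\mathcal R^{?}=\{\ \mathrm{app}: X/^{?}Y,\ Y\to X\ ;\quad \mathrm{skip}: X/^{?}Y\to X\ \}.$$

In the next two propositions, the start type s is a fixed constant.

**Proposition 3.** *The class 𝓛ₛ(ℛ^?, {v, w}) has infinite elasticity.*

*Proof.* Let a and b be primitive types. For m ≥ 1, define

$$t_m=a,\qquad t_{m+1}=b,\qquad t_i=t_{i+1}/^{?}t_{i+2}\quad(0\le i<m).$$

Let Gₘ assign t₀ to w and s/^?t₁ to v. The structure Dᵢ = skipⁱ(w) has type tᵢ in Gₘ if i ≤ m, and has no type if i > m. Put T₁ = app(v, D₁), and for n ≥ 2 put

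$$T_n=\mathrm{app}(v,\mathrm{app}(D_0,\mathrm{app}(D_1,\dots\mathrm{app}(D_{n-2},D_n)\dots))).$$

If n ≤ m, the applications yield tₙ₋₁, …, t₁, s, from the innermost outwards. If n > m, the substructure Dₙ has no type. Hence Tₙ ∈ SL(Gₘ) if and only if n ≤ m, and (Tᵢ₊₁), (SL(Gₖ)) is a witness. ∎

This contradicts Theorem 1 of Moreau (2007). The argument there already fails at item 3 of its Lemma 1. We have Gₘ₊₁ = σ[Gₘ] for σ(a) = a/^?b and σ(b) = a. Neither grammar has useless types, and each has a as its only primitive head. Yet pr(σ(a)) = σ(b), which that item excludes.

Corollary 3 of the same paper assumes at least two premises in each rule. This assumption does not restore learnability.

**Proposition 4.** *Let ℛ consist of the strictly arguments consuming rules*

$$X/Y,\ Y\to X\ ;\qquad X/^{?}Y,\ Y\to X\ ;\qquad (X/^{?}Y)/Z,\ Z\to X.$$

*For all sufficiently large k, the k-valued ℛ-grammars over {v, w, x} with start type s are not learnable from strings.*

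*Proof.* Let a, b, e be primitive. For m ≥ 1, put tₘ = a, tₘ₊₁ = b, and tᵢ = (tᵢ₊₁/^?tᵢ₊₂)/e for 0 ≤ i < m. Let Gₘ assign s/t₁ to v, t₀ to w, and e to x. Since Gₘ₊₁ is a substitution instance of Gₘ, we have L(Gₘ) ⊆ L(Gₘ₊₁).

Consider uₙ = v wx wx² … wxⁿ. For 1 ≤ j ≤ m, the string wxʲ has both types tⱼ and tⱼ/^?tⱼ₊₁. So uₙ ∈ L(Gₘ) when n ≤ m.

On the other hand, a parse of uₙ has n(n+3)/2 steps. Each removes at least one operator from the spine of its head leaf, and the lengths of the types at the leaves add up to 2mn + 1. So u₄ₘ ∉ L(Gₘ).

Let K = {v, w, x}⁺ ∖ {uₙ | n ≥ 1}, a variant of Goldstine's language. It is context-free: it consists of the nonempty strings outside vwx(wx⁺)\*, together with the strings inside it which have consecutive maximal blocks wxⁱ, wxʲ with j ≠ i + 1.

Take a grammar for K in Greibach normal form (Greibach (1965)), with start symbol s on no right-hand side and with nonterminals distinct from a, b, e. For each production A → zB₁…Bᵣ, assign (…(A/Bᵣ)/…)/B₁ to the word z. This standard translation gives an ℛ-grammar H with L(H) = K, since only the first rule applies to its types.

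The arguments in Gₘ have head a, b or e, and those in H are nonterminals other than s. So in a parse for Gₘ ∪ H, the head leaves of the two premises of any step take their types from the same grammar. It follows that all leaves do, and L(Gₘ ∪ H) = L(Gₘ) ∪ K.

These languages form a chain of proper subsets of {v, w, x}⁺ whose union is {v, w, x}⁺. Their grammars are k-valued for a k independent of m. The union is generated by assigning s and s/s to every word. We conclude by (F3). ∎

We now show that every failure of tightness gives infinite elasticity. The proof uses two spines which supply each other's arguments in turn. This alternation generalizes the one in Example 2 of Moreau (2007).

**Proposition 5.** *If ℛ is not tight and |Σ| ≥ 2d + 2 + κ, then 𝓛(ℛ, Σ) has infinite elasticity.*

*Proof.* Take a ray which violates (T1) or (T2). We construct V, Λ and ρ as in Lemma 1.

Suppose (T1) fails at p. Replace all parameters by c, and let Λ consist of the sources and the constants. This replacement is a morphism which keeps the positions distinct, so Occ_Λ(p) is infinite.

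Suppose now that (T1) holds on the ray and (T2) fails.

*Choice of parameters.* Only finitely many parameters y have I(y) infinite. Indeed, such a set I(y) meets every interval of d consecutive indices far enough along the ray, and each such interval has a bounded number of argument places. Moreover, by (T1), a given position witnesses the optionality of only finitely many parameters.

We can therefore choose, by induction on k ≥ 1, a parameter yₖ with I(yₖ) finite, an index nₖ, and ray derivations αₖ and βₖ of the position of index nₖ, such that:

- (a) yₖ occurs in βₖ but not in αₖ;
- (b) for l < k, yₖ occurs in neither αₗ nor βₗ;
- (c) for l < k, nₖ > nₗ and nₖ > max I(yₗ).

*The graph.* The nodes of V are the constants and two copies pᵢ⁰, pᵢ¹ of each position. Let qₖ be the position of index nₖ in copy k mod 2. For ε ∈ {0, 1}, define a map φ_ε from the ray to V. It fixes the constants, sends pᵢ to its copy ε, sends yₖ to qₖ₊₁ when k ≡ ε (mod 2), and sends every other parameter to c. Give copy ε of pᵢ the operator of pᵢ, and as successors the images under φ_ε of the successors of pᵢ.

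Call an edge a *k-jump* if it results from replacing yₖ by qₖ₊₁. Every other edge leads to a constant or to a later position of the same copy. After a k-jump we are at index nₖ₊₁, so by (c) the next jump on the path is an l-jump with l > k. Hence V is acyclic, and both maps φ_ε are morphisms.

*The derivations.* Let Λ consist of the constants and both copies of the sources, so that |Λ| = 2d + 2 + κ. Take ε ≡ k (mod 2). By (a) and (b), each leaf of φ_ε(αₖ) is in Λ or is some qₗ₊₁ with l < k and l ≡ k (mod 2). In the latter case l + 1 < k. By induction on k, every qₖ has a Λ-derivation.

The leaves of φ_ε(βₖ) can therefore be expanded into Λ-derivations. This gives a Λ-derivation of qₖ containing qₖ₊₁. The subderivation at qₖ₊₁ may be replaced by any other, so Occ_Λ(qₖ₊₁) ⊆ Occ_Λ(qₖ). Thus Occ_Λ(q₁) contains all the qₖ, which are distinct by (c). ∎

### 1.3.4 Characterizing and Deciding Finite Elasticity

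A fixed start type may prevent the behaviour described in Proposition 5 from appearing in any complete parse. The next definition accounts for this.

**Definition 6 (Open type).** A variable-free type s is *open* for ℛ if it has a derivation over ordinary types, with arbitrary leaves, in which some label has a primitive head.

**Lemma 3.** *If s is open, it has a derivation P in which some leaf is labelled by a primitive type z, and every label other than z has a constant head.*

*Proof.* Cut the given derivation at the topmost vertices whose labels have a primitive head. Every remaining step has a conclusion, and hence a consumer, with a constant head.

Define π(t) = z if t has a primitive head. Otherwise let π keep the outermost operator of t and act recursively on its immediate subterms. In each remaining step, the compound subterms of the rule are mapped to the spine of the consumer, so their images have constant heads. Thus π sends this step to a step. Since π(s) = s, the image under π is the required derivation. ∎

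**Theorem 1.** *Let ℛ be a finite set of shallow rules. The following are equivalent:*

1. *𝓛(ℛ, Σ) has finite elasticity for every finite Σ;*
2. *𝓛(ℛ, Σ) has finite elasticity for a vocabulary of 2d + 2 + κ words;*
3. *ℛ is tight.*

*For a fixed start type s, the class 𝓛ₛ(ℛ, Σ) has finite elasticity for every finite Σ if and only if ℛ is tight or s is not open.*

*Proof.* The equivalence follows from Propositions 1 and 5. Proposition 1 also covers a fixed s when ℛ is tight.

Suppose that s is not open, and that (Tᵢ), (SL(Gₖ)) is a witness in 𝓛ₛ(ℛ, Σ). By item 1 of Lemma 1, some word w labels the head leaves of vertices of unbounded depth. Choose Tᵢ containing w. The rigid typings of Tᵢ with root s are the solutions of a finite unification problem. Let t be the type of w in a most general solution.

Since s is not open, t has a constant head, so all its instances have the same length. For k > i, the type of w in Gₖ is such an instance, and every Tⱼ is accepted by one of these Gₖ. By (1), the depths of the vertices with head leaf w are bounded, a contradiction.

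Suppose finally that s is open and ℛ is not tight. By Proposition 5, take a witness as in item 2 of Lemma 1, with start types sₖ. Take P from Lemma 3. Select one leaf labelled z, and put a distinct new word at each other leaf. Let T′ᵢ be the structure obtained by inserting Tᵢ at the selected leaf.

Extend Gₖ to G′ₖ by giving each new word its label in P, with sₖ substituted for z, and take s as start type. Then T′ᵢ ∈ SL(G′ₖ) for i < k. The substructure Tₖ still has no type, so T′ₖ ∉ SL(G′ₖ). ∎

**Theorem 2.** *Given a finite set ℛ of shallow rules, it is decidable whether 𝓛(ℛ, Σ) has finite elasticity for every finite Σ. Given also a constant s, the same question is decidable for 𝓛ₛ(ℛ, Σ).*

*Proof.* By Theorem 1, it suffices to decide tightness and openness. We use the decidability of satisfiability for monadic second-order logic (MSO) over infinite words (Büchi (1962)) and over finite labelled forests (a consequence of Rabin (1969)).

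*Codes.* A localization V_N is described by attaching a letter to each v ∈ N. The letter records the operator of v, which of its successors are which constants, and the links between its items and those of prʲ(v) for 0 ≤ j ≤ d. These letters form a finite alphabet, computable from the operators and d. If N is an infinite spine, the code is an infinite word. If N is finite, it is a finite forest whose parent function is pr.

Each letter has boundedly many items, so quantification over items and over sets of items is available in MSO. Transitive closures of definable relations are definable, as are least sets closed under definable rules. We can therefore define the equivalence generated by the links, and the operators and successors of the described graph.

We can also express that a labelled word or forest is a *valid* code. This means that:

- links join existing items which are not marked as constants;
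- a principal successor is marked as a constant exactly at the roots of a forest, and nowhere in a word;
- no class contains two distinct items of the form (v, 0);
- the described graph has no cycle.

For each rule, "these nodes are the premises and conclusion of a step" is a finite combination of conditions on operators and successors, so it is definable too.

*Tightness.* A valid infinite word describes a ray, since links span at most d positions. Conversely, by the condition on I(u), every ray is isomorphic to its own localization, so it has a valid code.

The nodes having a ray derivation form the least set which contains the sources, constants and parameters, and is closed under steps. Leaving a parameter y out of the initial set defines the nodes having a ray derivation without y. If p has a ray derivation, a node occurs in such a derivation exactly when it is reachable from p by passing from conclusions to premises, through steps all of whose premises have ray derivations. So occurrence and optionality are definable.

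Finally, a set of classes is finite exactly when, for some n, each of them has an item of index at most n. Hence one computable MSO sentence says that an infinite word is a valid code violating (T1) or (T2). The set ℛ is tight if and only if this sentence is unsatisfiable.

*Openness.* We claim that a constant s is open if and only if some valid finite forest describes a graph in which a parameter is reachable from s by passing from conclusions to premises of steps. This property of the forest is MSO-definable, so the claim completes the proof.

If s is open, take P from Lemma 3, and let N be the set of compound types on the spines of its labels. Each has a constant head, so the localization is defined. Use Lemma 2 to lift the steps along the branch from s to z, stopping if a parameter is reached. Only parameters can have value z, so one is reached.

Conversely, unfold the finite acyclic graph into terms, treating its parameters as primitive types. The chain of steps becomes a derivation of s containing a primitive type, with the other premises as leaves. ∎

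Extensions of AB grammars usually keep the application rules. For arguments consuming rules, the criterion then takes a simple form.

**Theorem 3.** *Let ℛ be a finite set of arguments consuming rules, strict or not, which contains an application for every operator of positive arity. Let s be any variable-free type. The following are equivalent:*

1. *𝓛(ℛ, Σ) has finite elasticity for every finite Σ;*
2. *𝓛ₛ(ℛ, Σ) has finite elasticity for every finite Σ;*
3. *in every rule which is not anchored, the set of popped arguments equals the set of side premises.*

*Proof.* Item 3 implies item 1 by Propositions 2 and 1, and item 1 implies item 2.

Suppose item 3 fails for a rule R, which removes j operators and whose consumer has length ℓ. Some argument Y is popped or is a side premise, but not both. In particular ℓ ≥ 1. Since R is not anchored, the head of its consumer is a variable X. This variable is not an argument: otherwise it would occur twice, hence be a side premise, and R would be anchored.

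Build a ray by stacking infinitely many copies of the consumer, each taking the place of X in the preceding one. Use fresh parameters for the argument variables of each copy. Every parameter is confined to ℓ ≤ d consecutive positions, so Definition 3 is satisfied.

The copy numbered k ≥ 0 begins at index kℓ. Applications derive this position from p₀, using only parameters of earlier copies. From there, the position of index kℓ + j can be reached by R, or by j further applications. The first derivation contains the k-th copy of Y exactly when Y is a side premise of R. The second contains it exactly when Y is popped. So every copy of Y is optional, and ℛ is not tight.

Since R has an argument, some operator f has at least one argument place. Its application gives the step f(s; z, …, z), z, …, z → s, so s is open. By Theorem 1, item 2 fails. ∎

## 1.4 Discussion

For arguments consuming rules in the presence of applications, finite elasticity depends on whether the arguments a rule removes are the arguments it asks for. The rule X/^?Y → X removes an argument without asking for it. The rule X/⁺Y, Y → X/⁺Y asks for one without removing it. By Theorem 3, a mismatch of one of these two kinds in an unanchored rule is the only way to lose the property. Moreau's negative example is of the second kind, and Proposition 3 is of the first.

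Strictness does not draw this line. The set ℛ^? is strict and has infinite elasticity. The AB rules together with the non-strict anchored rule X/X, X → X/X have finite elasticity. Example 2 shows moreover that Kanazawa's method accommodates coordination, iteration and optionality together, provided the iterated and optional arguments are constants named in the rules.

The characterization concerns structure languages. For string languages, Corollary 1 gives only a sufficient condition. Composition and type raising are not shallow, so they lie outside our results. We have also not determined the complexity of deciding tightness.
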